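# A Short Convergence Proof for Generalized Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

An actor-critic method can reach an optimal policy without ascending any objective. Kumar et al. proved this for tabular softmax updates that respect the order and the gaps of the critic's action values. Their proof differentiates the softmax, applies Chebyshev's sum inequality, imports a convergence theorem for the critic, and analyzes the action gap of its limit, leaving tied actions to the reader. In this paper, we give a shorter, self-contained proof. Everything it needs about the actor follows from one inequality on probability ratios over a window of iterations. A window of length one gives policy improvement. A long window shrinks the error by the discount factor, up to a vanishing term, as a step of value iteration would. The proof uses no derivative, limiting critic or limiting policy, and it needs no separate case for ties.

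## 1 Introduction

Actor-critic methods in reinforcement learning alternate between estimating action values and shifting a policy toward actions with high estimates. Kumar et al. [3] asked which shifts lead to an optimal policy. Their main theorem states that it suffices for the update to rank actions as the critic does, and to separate any two by at least a fixed multiple of their difference in value. The step size is arbitrary, and the critic may perform as little as one Bellman backup per update.

A proof of this theorem has to establish two properties:

1. Monotonicity: the critic's estimates never decrease, and
2. Optimality: they do not stall below the optimal values.

In [3], the two properties come from separate analyses of the actor. Monotonicity uses the softmax Jacobian, Chebyshev's sum inequality and a theorem of Merdivan et al. [9]. Optimality is obtained by passing to the limit of the critic, assuming that it has a unique best action in each state, and showing that the policy converges to that action.

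We derive both properties from one observation. If the critic is increasing, and action $b$ is worth more at the *start* of a window than action $a$ is at its *end*, then every update in the window favours $b$ over $a$. Our contributions are:

1. an inequality expressing this observation, which replaces both analyses of the actor,
2. a complete proof of the theorem, ties included, that ends in a scalar recursion, and
3. coverage of time-varying state distributions by the same argument.

Section 4 states the results. The entire proof is in Appendix A.1.

## 2 Background

We work in a Markov decision process $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma)$ with finite state and action sets and $\gamma\in[0,1)$. Inequalities between functions are pointwise. For a policy $\pi$ and functions $Q:\mathcal S\times\mathcal A\to\mathbb R$ and $V:\mathcal S\to\mathbb R$, write

$$(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a),\qquad (\mathcal PV)(s,a)=\sum_{s'}\mathcal P(s'|s,a)V(s').$$

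The Bellman operator of $\pi$ is

$$T^\pi Q=\mathcal R+\gamma\mathcal P(\pi Q).\tag{1}$$

We rely only on the following textbook facts [11, Chapter 6]. The operator $T^\pi$ is monotone, and $(T^\pi)^nQ$ converges to the Q-value function $Q^\pi$ for every $Q$. The optimal Q-value function satisfies $Q^*\ge Q^\pi$ for every $\pi$, and

$$Q^*=\mathcal R+\gamma\mathcal PV^*,\qquad V^*(s)=\max_aQ^*(s,a).\tag{2}$$

A *tabular softmax policy* has the form $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. In particular, it gives every action positive probability.

## 3 Generalized Policy Update Rules

Fix a step size $\alpha>0$ and a number of backups $m\in\{1,2,\dots,\infty\}$, where $(T^\pi)^\infty Q=Q^\pi$. Writing $\pi_k=\pi_{\theta_k}$, the procedure of [3] is

$$\begin{aligned}\theta_{k+1}(s,a)&=\theta_k(s,a)+\alpha\,d_k(s)\,\Delta_k(s,a),\\ Q_{k+1}&=(T^{\pi_{k+1}})^mQ_k.\end{aligned}\tag{3}$$

Here $d_k$ is a distribution over states with $d_k(s)>0$ for all $s$, and $\Delta_k$ is an update direction. We allow $\Delta_k$ to depend on $\theta_k$, $Q_k$ and $k$ in any way that meets the condition below.

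## 4 Conditions for Convergence

**Definition 1** (after [3, Definition 2]). *The updates are* action-gap preserving *if there is a constant $c>0$ such that, for all $k$, $s$, $a$ and $b$,*

$$Q_k(s,b)\ge Q_k(s,a)\implies\Delta_k(s,b)-\Delta_k(s,a)\ge c\,\big(Q_k(s,b)-Q_k(s,a)\big).$$

Kumar et al. also assume that the updates are *order-preserving*, which is the same implication with $c=0$. This follows from Definition 1, so we do not list it separately.

We measure the total step taken at state $s$ during the window of iterations $j,\dots,k$ by

$$\lambda_{j,k}(s)=\alpha c\sum_{i=j}^kd_i(s).$$

**Lemma 1.** *Let the updates in Equation 3 be action-gap preserving, and let $s$ be a state.*

1. *For every $k$, $(\pi_{k+1}Q_k)(s)\ge(\pi_kQ_k)(s)$.*
2. *If $j\le k$ and $Q_j\le\dots\le Q_k$, then for every action $b$,*

$$(\pi_{k+1}Q_k)(s)\ge Q_j(s,b)-\frac1{\lambda_{j,k}(s)\,\pi_j(b|s)}.$$

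The second part says that the policy catches up with any value that a single action has already reached. The shortfall depends on that action's probability only at the start of the window. We therefore never need to keep a probability bounded away from zero over time, or to know which action is eventually best.

**Theorem 1.** *Let the updates in Equation 3 be action-gap preserving. Suppose that $T^{\pi_0}Q_0\ge Q_0$ and that $\sum_kd_k(s)=\infty$ for every $s$. Then*

$$\lim_{k\to\infty}Q^{\pi_k}=\lim_{k\to\infty}Q_k=Q^*.$$

Theorem 1 of [3] is the case of a fixed distribution $d_k=d$ with $d(s)>0$, for which the sums diverge automatically. In that case our proof shows that the errors $\varepsilon_k=\|Q^*-Q_k\|_\infty$ are nonincreasing and satisfy

$$\varepsilon_{k+1}\le\gamma\varepsilon_j+\frac{C_j}{k-j+1}\qquad(j\le k),$$

with $C_j$ independent of $k$. Their limit $\varepsilon$ thus satisfies $\varepsilon\le\gamma\varepsilon$, and must be zero.

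The two examples below explain the form of the statement. The proof does not use them.

### 4.1 State Distributions

The statement in [3] calls $d$ a sequence of distributions, although its update rule, proof and discussion take $d$ to be constant. For a varying sequence, positivity alone is not enough.

Let $\gamma>0$, and take two absorbing states, each with actions $a_1,a_2$ paying $1$ and $0$. Set $Q_0=Q^{\pi_0}$ and $\Delta_k=Q_k$, and give one state $s$ the weight $d_k(s)=2^{-k-1}$. Since $Q_k(s,a_1)-Q_k(s,a_2)=1$ throughout, the difference of the two parameters at $s$ grows by at most $\alpha$ in total. Hence $Q^*(s,\cdot)-Q^{\pi_k}(s,\cdot)=\gamma\pi_k(a_2|s)/(1-\gamma)$ stays bounded away from zero.

### 4.2 Tied Actions

When optimal actions are tied, the policies need not converge. An argument that goes through their limit therefore has to be modified in this case.

Let $\gamma>0$, and take states $s_0,s_1,s_2$ together with an absorbing state of reward zero. At $s_0$, action $a_i$ pays nothing and leads to $s_i$, for $i=1,2$. At $s_1$ and $s_2$, actions $a_1,a_2$ pay $1$ and $0$ and lead to the absorbing state. Let $d$ be uniform, $\alpha=4$ and $Q_0=Q^{\pi_0}$. Then $Q_k(s_0,a_i)=\gamma\pi_k(a_1|s_i)$ for all $k$.

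Let $i$ index the larger of these two values and $i'$ the smaller. Set $\Delta_k(s_0,a_i)=\Delta_k(s_i,a_1)=1$ and $\Delta_k(s_{i'},a_1)=3$, with all other entries zero. Definition 1 holds with $c=1$. Start with $\theta_0(s_1,a_1)=1$ and all other parameters zero. The pair $(\theta_k(s_1,a_1),\theta_k(s_2,a_1))$ runs through $(1,0),(2,3),(5,4),\dots$, so the preferred action at $s_0$ alternates and $\pi_k(\cdot|s_0)$ has period two.

## 5 Related Work

The closest work is Kumar et al. [3], to whom the theorem and the idea of summing parameter differences over time are due. Their argument, together with the result it cites from Merdivan et al. [9], is the only earlier proof we know at this generality. The induction showing that the critic increases is not new. We take it from [9], which builds on modified policy iteration [12], in the form given by Liu et al. [8, Lemma 3.2]. The first part of Lemma 1 is a case of Lemma 1 of [3]. We prove it by the classical single-crossing argument for monotone likelihood ratios [6, Section 3.4]. Our addition is the comparison across a window and the resulting second part of Lemma 1.

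The fact that probabilities cannot exceed one also drives the analysis of natural policy gradient by Agarwal et al. [1]. Johnson et al. [2] and Liu et al. [8] compare a single large step of policy mirror descent with value iteration, whereas we compare a window of steps. These analyses use the specific form of the update, which Definition 1 does not supply, and in return they give rates that we do not claim.

Li et al. [7] study updates that reweight the policy by a function of the advantage. Oren et al. [10] prove convergence for general improvement operators with a finite horizon. The condition $\sum_kd_k(s)=\infty$ comes from the study of off-policy gradient updates by Laroche and Tachet des Combes [4]. The same authors show that the cross-entropy update, called Argmax Actor-Critic in [3], can decrease the value of a policy [5]. That rule does not satisfy Definition 1 in general, and we make no claim about it.

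## 6 Conclusion

The convergence of generalized policy updates follows from comparing an action's value at the start of a window with the other actions' values at its end. Over one iteration, this comparison keeps the critic increasing. Over many, it yields the error reduction of a step of value iteration. Neither use requires knowing the limiting behaviour of the policy.

## References

[1] Alekh Agarwal, Sham M. Kakade, Jason D. Lee, and Gaurav Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

[2] Emmeran Johnson, Ciara Pike-Burke, and Patrick Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. In *Advances in Neural Information Processing Systems*, 2023.

[3] Saurabh Kumar, Zafarali Ahmed, Robert Dadashi, Dale Schuurmans, and Marc G. Bellemare. Generalized policy updates for policy optimization. In *NeurIPS Workshop on Optimization Foundations for Reinforcement Learning*, 2019.

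[4] Romain Laroche and Rémi Tachet des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. In *Advances in Neural Information Processing Systems*, 2021.

[5] Romain Laroche and Rémi Tachet des Combes. Beyond the policy gradient theorem for efficient policy updates in actor-critic algorithms. In *International Conference on Artificial Intelligence and Statistics*, 2022.

[6] Erich L. Lehmann and Joseph P. Romano. *Testing Statistical Hypotheses*. Springer, third edition, 2005.

[7] Wenye Li, Jiacai Liu, and Ke Wei. $\phi$-Update: A class of policy update methods with policy convergence guarantee. In *International Conference on Learning Representations*, 2025.

[8] Jiacai Liu, Wenye Li, and Ke Wei. On the convergence of policy mirror descent with temporal difference evaluation. *arXiv preprint arXiv:2509.18822*, 2025.

[9] Erinc Merdivan, Sten Hanke, and Matthieu Geist. Modified actor-critics. *arXiv preprint arXiv:1907.01298*, 2019.

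[10] Yaniv Oren, Moritz A. Zanger, Pascal R. van der Vaart, Mustafa Mert Çelikok, Wendelin Böhmer, and Matthijs T. J. Spaan. Value improved actor critic algorithms. In *Advances in Neural Information Processing Systems*, 2025.

[11] Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[12] Martin L. Puterman and Moon Chirl Shin. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 24(11):1127–1137, 1978.

## A Appendix

### A.1 Proofs

**Lemma 1.** *Let the updates in Equation 3 be action-gap preserving, and let $s$ be a state.*

1. *For every $k$, $(\pi_{k+1}Q_k)(s)\ge(\pi_kQ_k)(s)$.*
2. *If $j\le k$ and $Q_j\le\dots\le Q_k$, then for every action $b$,*

$$(\pi_{k+1}Q_k)(s)\ge Q_j(s,b)-\frac1{\lambda_{j,k}(s)\,\pi_j(b|s)}.$$

*Proof.* Drop $s$ from the notation. Suppose $Q_j\le\dots\le Q_k$, which is no restriction when $j=k$. Put $\lambda=\lambda_{j,k}$ and

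$$w(a)=\frac{\pi_{k+1}(a)}{\pi_j(a)}\ \propto\ \exp\Big(\alpha\sum_{i=j}^kd_i\,\Delta_i(a)\Big).$$

Every $i$ in the window has $Q_i(b)-Q_i(a)\ge Q_j(b)-Q_k(a)$. Definition 1 therefore gives

$$w(b)\ge e^{\lambda(Q_j(b)-Q_k(a))}\,w(a)\qquad\text{whenever }Q_j(b)\ge Q_k(a).\tag{4}$$

*Part 1.* Take $j=k$. Both policies sum to one, so some action has $w\le1$. Let $t$ be the largest value of $Q_k$ among such actions. Then $w(a)>1$ if $Q_k(a)>t$, and by Equation 4, $w(a)\le1$ if $Q_k(a)\le t$. Hence

$$\pi_{k+1}Q_k-\pi_kQ_k=\sum_a\pi_k(a)\,\big(w(a)-1\big)\big(Q_k(a)-t\big)\ge0.$$

*Part 2.* For every $a$ we have $w(b)\ge\lambda\big(Q_j(b)-Q_k(a)\big)w(a)$. This is trivial if the right side is negative, and otherwise follows from Equation 4 and $e^x\ge x$. Multiplying by $\pi_j(a)$ and summing over $a$ gives

$$\lambda\big(Q_j(b)-\pi_{k+1}Q_k\big)\le w(b)\le\frac1{\pi_j(b)}.\qquad\square$$

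**Theorem 1.** *Let the updates in Equation 3 be action-gap preserving. Suppose that $T^{\pi_0}Q_0\ge Q_0$ and that $\sum_kd_k(s)=\infty$ for every $s$. Then*

$$\lim_{k\to\infty}Q^{\pi_k}=\lim_{k\to\infty}Q_k=Q^*.$$

*Proof.* Suppose $Q_k\le T^{\pi_k}Q_k$, as holds for $k=0$. Part 1 of the lemma gives $Q_k\le T^{\pi_{k+1}}Q_k$. By monotonicity, the iterates $(T^{\pi_{k+1}})^nQ_k$ then increase to $Q^{\pi_{k+1}}$, so

$$Q_k\le T^{\pi_{k+1}}Q_k\le Q_{k+1}\le T^{\pi_{k+1}}Q_{k+1}\le Q^{\pi_{k+1}}\le Q^*.\tag{5}$$

The third inequality carries the supposition to $k+1$, so Equation 5 holds for all $k$. In particular, $\varepsilon_k=\|Q^*-Q_k\|_\infty$ decreases to some $\varepsilon\ge0$.

For each $s$, choose an optimal action $b_s$, so that $Q_j(s,b_s)\ge V^*(s)-\varepsilon_j$. Equations 1, 2 and 5 give

$$0\le Q^*-Q_{k+1}\le Q^*-T^{\pi_{k+1}}Q_k=\gamma\mathcal P\big(V^*-\pi_{k+1}Q_k\big).$$

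Part 2 of the lemma with $b=b_s$ now yields, for all $j\le k$,

$$\varepsilon_{k+1}\le\gamma\varepsilon_j+\max_s\frac{\gamma}{\lambda_{j,k}(s)\,\pi_j(b_s|s)}.\tag{6}$$

For fixed $j$, each $\lambda_{j,k}(s)$ tends to infinity with $k$, so $\varepsilon\le\gamma\varepsilon_j$. Letting $j\to\infty$ gives $\varepsilon\le\gamma\varepsilon$, hence $\varepsilon=0$. Finally, Equation 5 places $Q^{\pi_{k+1}}$ between $Q_{k+1}$ and $Q^*$. $\square$

### A.2 Relationship to the Existing Proof

Table 1 lists what each proof requires. The two share the induction for the critic, which Appendix A.1 includes in full.

| Step | Kumar et al. [3] | Appendix A.1 |
|---|---|---|
| Policy improvement | Interpolation in parameter space, softmax Jacobian, Chebyshev's sum inequality | Equation 4 with $j=k$, and a sum of nonnegative terms |
| Increasing critic | Cited from [9] | Equation 5 |
| Approach to the best action | Limiting critic, its action gap, a time after which half the gap persists, diverging parameters, limiting policy | Equation 4 averaged over actions |
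| Tied actions | Extension asserted without proof | No separate case |
| Optimality | Continuity of the Bellman operator, uniqueness of its fixed point, optimality of a policy greedy for its own values | $\varepsilon\le\gamma\varepsilon$ |

Table 1: Ingredients of the two proofs of Theorem 1.
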